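# Trimmed Regret Bounds and the Minimax Price of User-Specified Local Differential Privacy in Unconstrained Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In user-specified local differential privacy, each data provider perturbs a subgradient with symmetric noise whose distribution the learner is not told. For unconstrained Online Convex Optimization in this model, van der Hoeven (2019) bounded the expected regret through the sum of the squared norms of the noisy subgradients. One very private provider can make that bound vacuous and the regret of that algorithm linear. We give an algorithm whose bound allows any set of rounds to be deleted from the sum in hindsight, at a price per round that does not depend on the noise. It needs no further information and no moment assumption. We prove matching lower bounds, up to universal constants and including the logarithmic factor, for every sequence of tail bounds on the noise. With a suitable randomiser, the same algorithm attains the minimax regret among all locally private protocols, for every sequence of privacy budgets and in every dimension.

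## 1 Introduction

People who supply data to a learner differ in how much privacy they want. Local differential privacy can accommodate this, because each provider randomises her own message and can decide how much noise to add. The learner then needs a guarantee that survives the choices of the most cautious providers. A provider who reveals nothing has withheld one data point, and ideally she should cost the learner no more than that.

We study this question in unconstrained Online Convex Optimization (OCO). In round $t=1,\dots,T$ the learner predicts $w_t\in\mathbb R^d$. A provider with convex loss $\ell_t$ computes $g_t\in\partial\ell_t(w_t)$, where $\|g_t\|_\star\le G$, and reports $\tilde g_t=g_t+\xi_t$. The noise $\xi_t$ is symmetric, and its distribution is unknown and may change in every round. Performance is measured by the expectation of the regret

$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big),\qquad u\in\mathbb R^d .$$

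Writing $L$ for a logarithmic factor, the main result of van der Hoeven (2019) is an algorithm that knows only $G$ and achieves

$$\mathbb E[\mathcal R_T(u)]=O\Bigg(1+\|u\|\,\mathbb E\Bigg[\sqrt{L\sum_{t=1}^T\|\tilde g_t\|_\star^2}+GL\Bigg]\Bigg).\tag{1}$$

This bound is at least as large as the largest message, so a single provider can ruin it. With the same knowledge, we achieve

$$\mathbb E[\mathcal R_T(u)]=O\Bigg(1+\|u\|\,\mathbb E\Bigg[\min_{S\subseteq\{1,\dots,T\}}\Bigg\{G|S|+\sqrt{L\sum_{t\notin S}\|\tilde g_t\|_\star^2}+GL\Bigg\}\Bigg]\Bigg).\tag{2}$$

The choice $S=\emptyset$ gives back (1). Any other choice removes the messages in $S$ and charges $O(G\|u\|)$ for each, whatever their size.

The form of (2) is dictated by the problem. Suppose that provider $t$ demands $\epsilon_t$-local differential privacy. Consider all randomisers, and all learners with expected regret at most $G$ against the origin. We show that the minimax regret against the Euclidean ball of radius $D\ge1$ is

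$$\Theta\Bigg(GD\min_{S\subseteq\{1,\dots,T\}}\Bigg\{|S|+\sqrt{\sum_{t\notin S}\Big(L+\frac{d+L}{\min(\epsilon_t,\epsilon_t^2)}\Big)}\Bigg\}\Bigg),\qquad L=\ln(eDT).\tag{3}$$

Our algorithm attains (3) without being told $D$, $T$ or any $\epsilon_t$. The lower bound applies to learners that are told all of them.

**Contributions** Theorems 1 and 2 establish (2). The main idea is to clip the message at a level of order $\sqrt{G/\eta}$ when the learning rate is $\eta$. Under symmetric noise, the resulting bias is dominated by the observable quadratic term that an adaptive algorithm already pays for. Theorem 3 shows that (2) is optimal for each sequence of noise tails separately, and Theorem 4 establishes (3).

The gains are polynomial in $T$. Up to logarithms, budgets spread evenly over $(0,1]$ cost $T^{2/3}$ in fixed dimension, where (1) is linear. Symmetric noise with a bounded $p$-th moment costs $T^{2/(2+p)}$ for every $p\in(0,2]$, where earlier bounds give $T^{1/p}$.

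**Related work** Jun and Orabona (2019) introduced unconstrained OCO with noisy subgradients, for sub-exponential noise with known parameters. They point out that their lower bound on the noise term lacks the logarithmic factor. To our knowledge, (1) has remained the best unconstrained guarantee for unknown, changing symmetric noise.

Zhang and Cutkosky (2022) obtain $\tilde O(\|u\|T^{1/p})$ with high probability and without symmetry, given $p\in(1,2]$ and a moment bound. They offset the clipping bias by a penalty computed from that bound. We use the same principle, with a penalty computed from the data. Liautaud et al. (2026) also use clipping for high-probability comparator-adaptive bounds. On bounded domains, Liu (2025) shows that AdaGrad adapts to the rate $T^{1/p}$, which is optimal without symmetry, and Aggarwal (2026) extends this to moving comparators.

An additive price for $k$ bad rounds appears in robust OCO. Van Erven et al. (2021) bound the regret on the good rounds over a bounded domain. Zhang and Cutkosky (2025) obtain $\tilde O(\|u\|G(\sqrt T+k))$ without constraints. Both take $k$ as an input. In the latter work every perturbation of size $G$ counts towards $k$, so ordinary privacy noise makes $k$ of order $T$.

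It is known that symmetry reduces the harm done by clipping when one fixed objective is optimised (Chen et al., 2020; Jakovetić et al., 2023; He, 2025). Heterogeneous budgets have been studied for SGD (Song et al., 2015) and for locally private estimation (Aliakbarpour et al., 2025). Closest in spirit to (3), Chaudhuri and Courtade (2025) trade bias against noise when estimating the mean of a worst-case dataset, in the central model and with known budgets.

**Outline** Section 2 describes the model and the trimmed norm that appears in our bounds. Section 3 gives the one-dimensional algorithm and two extensions to $\mathbb R^d$. Section 4 contains the minimax results, Section 5 works out examples, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

**Notation.** We write $[T]=\{1,\dots,T\}$ and set $\operatorname{sgn}(0)=1$. The norms $\|\cdot\|$ and $\|\cdot\|_\star$ are dual to each other, and $e_1$ is the first basis vector. For $\tau>0$ let $\operatorname{clip}_\tau(x)=x\min\{1,\tau/\|x\|_\star\}$, with $\operatorname{clip}_\tau(0)=0$. The symbol $\asymp$ denotes equality up to universal constant factors.

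### 2.1 Local Differential Privacy with Individual Budgets

**Definition 1.** A randomiser $R$ is $\epsilon$-locally differentially private if $\Pr(R(g)\in A)\le e^\epsilon\Pr(R(g')\in A)$ for all measurable sets $A$ and all $g,g'$ of dual norm at most $G$.

Provider $t$ has a budget $\epsilon_t\in(0,\infty]$, and we abbreviate $\kappa_t=\min(\epsilon_t,\epsilon_t^2)$. Our regret bounds hold for every symmetric additive randomiser, including the Laplace randomisers. Laplace noise has a suboptimal dependence on $d$ (Duchi et al., 2018), so we need a different randomiser to attain (3).

Let $\varphi$ be the standard normal density and $b(s)=\max\{0,1-|s|\}$. Given $\|g\|_2\le G$, let $\hat g=g/\|g\|_2$, or any unit vector if $g=0$. For $\epsilon\le1$, the *gated Gaussian randomiser* draws $N\sim\mathcal N(0,I_d)$ and then a bit $J$, and outputs

$$3Jg+\frac{15G}{\epsilon}N,\qquad\text{where}\quad\Pr(J=1\mid N)=\frac{b(\langle\hat g,N\rangle)}{3\varphi(\langle\hat g,N\rangle)} .$$

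For $1<\epsilon<\infty$ it averages $\lceil\epsilon\rceil$ independent runs with budget $\epsilon/\lceil\epsilon\rceil$. For $\epsilon=\infty$ it outputs $g$.

**Lemma 1.** *The gated Gaussian randomiser is $\epsilon$-locally differentially private. Its output can be written as $g'+\xi$, where $\mathbb E[g']=g$, $\|g'\|_2\le3G$, and $\xi$ is symmetric given $g'$. Marginally, $\xi\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2\le450G^2/\min(\epsilon,\epsilon^2)$.*

The proof is in Appendix A. Randomisers with this order of variance are known (Duchi et al., 2018; Bhowmick et al., 2018), as is the idea of altering a Gaussian along the input direction (Asi et al., 2022). The purpose of our variant is to make the noise conditionally symmetric.

### 2.2 Online Convex Optimization with Symmetric Noise

Let $\mathcal F_t$ contain everything determined before $\xi_t$ is drawn, including $w_t$, $\ell_t$ and $g_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

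**Assumption 1.** For every $t$, $\|g_t\|_\star\le G$, and $\xi_t$ and $-\xi_t$ have the same distribution given $\mathcal F_t$.

This is the model of van der Hoeven (2019), except that the noise need not have a mean. We prove our upper bounds for the linearised regret

$$\bar{\mathcal R}_T(u)=\sum_{t=1}^T\langle w_t-u,g_t\rangle\ \ge\ \mathcal R_T(u).$$

They hold for any sequence $(g_t,\xi_t)$ that satisfies Assumption 1.

### 2.3 The Trimmed Norm

For $L>0$, a vector $x\in\mathbb R^T$, and a sequence $X=(X_t)_{t\in[T]}$ of real random variables, define

$$\Phi_L(x)=\min_{S\subseteq[T]}\Bigg\{G|S|+2\sqrt{L\sum_{t\notin S}x_t^2}\Bigg\},\qquad\bar\Phi_L(X)=\inf_{\eta>0}\Bigg\{\frac L\eta+\sum_{t=1}^T\mathbb E\min(\eta X_t^2,G)\Bigg\}.$$

We call $\Phi_L$ the trimmed norm, although it is not homogeneous.

**Lemma 2.**

*(a) $\bar\Phi_L(x)=\Phi_L(x)$ for deterministic $x$, and $\mathbb E\,\Phi_L(X)\le\bar\Phi_L(X)\le\Phi_L\big((\sqrt{\mathbb EX_t^2})_t\big)$.*

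*(b) For $c\ge1$, both $\bar\Phi_{cL}(X)$ and $\bar\Phi_L(cX)$ are at most $c\,\bar\Phi_L(X)$.*

*(c) If $X_t\ge G$ for all $t$, then $\bar\Phi_L(X)\ge G\min\{T,2\sqrt{LT}\}$.*

*Proof.* We have $\sum_t\min(\eta x_t^2,G)=\min_S\{G|S|+\eta\sum_{t\notin S}x_t^2\}$. Minimising over $\eta$ for each $S$ gives the identity in (a). The inequalities in (a) are Jensen's inequality. The first claim in (b) is immediate, and the second follows on replacing $\eta$ by $\eta/c$. For (c), minimise $L/\eta+T\min(\eta G^2,G)$ over $\eta$. $\square$

## 3 A One-Dimensional Clipped Potential Function

In general, the bias of clipping depends on how far the noise overshoots the threshold. Under symmetry it is controlled by how often this happens.

**Lemma 3.** *Let $\xi$ be symmetric, let $g$ be fixed, and let $h=\operatorname{clip}_\tau(g+\xi)$. In any norm,*

$$\|\mathbb E[h]-g\|_\star\le2\|g\|_\star\Pr(\|g+\xi\|_\star>\tau)\le\frac{2\|g\|_\star}{\tau^2}\,\mathbb E\|h\|_\star^2 .$$

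All proofs for this section are in Appendix B. Now let $d=1$. We use the signed learning rates $\mathcal V=\{\pm2^{-k}/(9G):k\ge1\}$. To $v=\pm2^{-k}/(9G)$ we assign the prior mass $\mu(v)=2^{-k-1}$ and the starting time $t_v=2^k$. Each rate sees its own clipped version of the message:

$$y_t(v)=v\operatorname{clip}_{\sqrt{2G/|v|}}(\tilde g_t),\qquad\text{so that}\qquad\frac{y_t(v)^2}{|v|}=\min(|v|\tilde g_t^2,\,2G).\tag{4}$$

At this threshold, Lemma 3 bounds the bias of $y_t(v)$ by $\mathbb E_t[y_t(v)^2]$. This leads to the following one-step inequality.

**Lemma 4.** *Under Assumption 1, $\mathbb E_t\exp(-y_t(v)-3y_t(v)^2)\le1-vg_t$ for all $v\in\mathcal V$.*

We therefore define

$$W_t(v)=\exp\Big(-\sum_{s=t_v}^t\big(y_s(v)+3y_s(v)^2\big)\Big),$$

where empty sums are zero, and use the potential $\sum_v\mu(v)W_t(v)$. Mixtures of this kind come from Chernov and Vovk (2010) and Koolen and van Erven (2015). Jun and Orabona (2019) and van der Hoeven (2019) applied them to noisy subgradients. Our change is the rate-dependent clipping in (4).

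---
**Algorithm 1** Clipped Potential Function

**Require:** $G$ and a scale $r>0$ (for example $r=1$).

For $t=1,2,\dots$

1. Play $w_t=Gr\sum_{v\in\mathcal V:\,t_v\le t}\mu(v)\,v\,W_{t-1}(v)$.
2. Receive $\tilde g_t$ and compute $W_t(v)$ for all $v$ with $t_v\le t$.

---

Round $t$ takes $O(1+\ln t)$ operations. Different rates see different data, so their potentials cannot be compared directly. The next lemma expresses the reward through the true subgradients, which allows the rate to be chosen in hindsight.

**Lemma 5.** *Let $A(v)=-\sum_{t=t_v}^T\big(\tfrac12vg_t+3y_t(v)^2\big)$. Under Assumption 1, Algorithm 1 satisfies $\mathbb E[\sum_tw_tg_t]\le Gr$ and*

$$-\mathbb E\Big[\sum_{t=1}^Tw_tg_t\Big]\ge2Gr\,\mathbb E\Big[\sum_{v\in\mathcal V}\mu(v)e^{A(v)}\Big]-2Gr .$$

Reward–regret duality (McMahan and Orabona, 2014) now gives our main bound. Throughout, let $\Lambda_u=\ln(e+82\|u\|T^2/r)$.

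**Theorem 1.** *For $S\subseteq[T]$ let $V_S=\sum_{t\notin S}\tilde g_t^2$ and $L_S=\ln\big(e+\frac{|u|}r(81+V_S/G^2)\big)$. Under Assumption 1, Algorithm 1 satisfies $\mathbb E[\bar{\mathcal R}_T(0)]\le Gr$ and, for all $T$ and $u\in\mathbb R$,*

$$\mathbb E[\bar{\mathcal R}_T(u)]\le2Gr+|u|\,\mathbb E\Big[\min_{S\subseteq[T]}\Big\{12G|S|+10\sqrt{L_SV_S}+36GL_S\Big\}\Big].\tag{5}$$

*In particular, $\mathbb E[\bar{\mathcal R}_T(u)]\le2Gr+|u|\big(12\,\mathbb E\,\Phi_{\Lambda_u}((\tilde g_t)_t)+36G\Lambda_u\big)$.*

The minimum in (5) is inside the expectation, so $S$ may depend on the realised noise. The deleted messages do not appear even inside the logarithm.

### 3.1 Black-Box Reduction

We pass to $\mathbb R^d$ by learning a magnitude and a direction separately, following Cutkosky and Orabona (2018). The usual direction learners pay for the full sum of squared norms, so we need one with a trimmed bound.

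Let $\psi$ be continuous and $1$-strongly convex with respect to $\|\cdot\|$ on the unit ball, with $0\le\psi\le\Omega$ there. For the Euclidean norm we take $\psi=\frac12\|\cdot\|_2^2$ and $\Omega=\frac12$. We tune the learning rate from the accumulated cost, as in AdaHedge (de Rooij et al., 2014), and we tie the clipping threshold to that rate.

---
**Algorithm 2** Reduction with a Clipped Direction Learner

**Require:** $G$, $r$, $\psi$, $\Omega$. Set $B_0=G$.

For $t=1,2,\dots$

1. Set $\gamma_t=\Omega/B_{t-1}$ and $z_t=\arg\min_{\|z\|\le1}\{\langle z,\sum_{s<t}h_s\rangle+\psi(z)/\gamma_t\}$.
2. Get $\beta_t\in\mathbb R$ from Algorithm 1, play $w_t=\beta_tz_t$, and receive $\tilde g_t$.
3. Pass $\langle z_t,\tilde g_t\rangle$ to Algorithm 1.
4. Set $h_t=\operatorname{clip}_{\sqrt{G/\gamma_t}}(\tilde g_t)$ and $B_t=B_{t-1}+\gamma_t\|h_t\|_\star^2$.

---

**Lemma 6.** *Under Assumption 1, for every $z$ with $\|z\|\le1$,*

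$$\mathbb E\sum_{t=1}^T\langle z_t-z,g_t\rangle\le6G+6\,\mathbb E\,\Phi_\Omega\big((\|\tilde g_t\|_\star)_t\big).$$

**Theorem 2.** *Under Assumption 1, for all $T$ and $u\in\mathbb R^d$, Algorithm 2 satisfies $\mathbb E[\bar{\mathcal R}_T(u)]\le Gr+G\|u\|T$ and*

$$\mathbb E[\bar{\mathcal R}_T(u)]\le2Gr+\|u\|\Big(12\,\mathbb E\,\Phi_{\Lambda_u}\big((\langle z_t,\tilde g_t\rangle)_t\big)+6\,\mathbb E\,\Phi_\Omega\big((\|\tilde g_t\|_\star)_t\big)+42G\Lambda_u\Big).$$

Since $|\langle z_t,\tilde g_t\rangle|\le\|\tilde g_t\|_\star$, this gives (2). The logarithm multiplies only the noise along the direction played, which is why (3) contains $d+L$ instead of $dL$. In the Euclidean case, round $t$ takes $O(d+\ln t)$ operations.

### 3.2 Coordinate-Wise Trimming

A provider may hide some attributes and disclose others. Running Algorithm 1 with scale $r/d$ in each coordinate, and summing the bounds of Theorem 1, trims each coordinate separately.

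**Corollary 1.** *Suppose that each coordinate $(g_{t,j},\xi_{t,j})$ satisfies Assumption 1, and let $\Lambda_j=\ln(e+82d|u_j|T^2/r)$. The coordinate-wise algorithm satisfies*

$$\mathbb E[\bar{\mathcal R}_T(u)]\le2Gr+\sum_{j=1}^d|u_j|\Big(12\,\mathbb E\,\Phi_{\Lambda_j}\big((\tilde g_{t,j})_t\big)+36G\Lambda_j\Big).$$

In this bound, a provider who hides attribute $j$ behind arbitrarily large noise is charged at most $12G|u_j|$ for it.

## 4 Minimax Optimality

In this section the norm is Euclidean, $d,T\ge1$ and $D\ge r>0$ are arbitrary, and

$$L=\ln(eDT/r).$$

Losses are convex and $G$-Lipschitz. Learners may be randomised. We take their predictions to be integrable, so that the expected regret is defined.

Given a class of environments, call a learner *safe* if $\mathbb E[\mathcal R_T(0)]\le Gr$ throughout the class. This is the usual requirement in unconstrained online learning. The *minimax regret* of the class is

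$$\inf_{\text{safe learners}}\ \sup_{\text{environments}}\ \sup_{\|u\|_2\le D}\mathbb E[\mathcal R_T(u)].$$

The learners in the infimum may depend on the class, on $D$ and on $T$.

**Theorem 3.** *Let $Z_1,\dots,Z_T$ be any nonnegative random variables and let $Y_t=\max(G,Z_t)$. Consider the environments that satisfy Assumption 1 and*

$$\Pr(\|\xi_t\|_2>x\mid\mathcal F_t)\le\Pr(Z_t>x)\qquad\text{for all }t\text{ and }x\ge0 .$$

*The minimax regret of this class is $\asymp D\,\bar\Phi_L(Y)$. Algorithm 2 attains it given only $G$ and $r$.*

Thus knowing the tail bound of every provider improves on Algorithm 2 by at most a constant factor.

Next we optimise over the randomisers too. A *protocol* consists of a learner and, for each $t$, an $\epsilon_t$-locally differentially private randomiser applied to $g_t$. The randomiser may have any output space, and it may depend on earlier messages and on the learner's random seed.

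**Theorem 4.** *For any $\epsilon_1,\dots,\epsilon_T\in(0,\infty]$, the minimax regret over safe protocols is $\asymp GD\,\Gamma$, where*

$$\Gamma=\min_{S\subseteq[T]}\Bigg\{|S|+\sqrt{\sum_{t\notin S}\Big(L+\frac{d+L}{\kappa_t}\Big)}\Bigg\}.$$

*It is attained by the gated Gaussian randomisers together with Algorithm 2, run with $(3G,r/3)$ in place of $(G,r)$. The lower bound holds already for losses drawn independently before the game starts.*

Both proofs are in Appendix C.

## 5 Motivating Examples

We take $G=r=1$ throughout.

**One very private provider.** Let $d=1$ and $\ell_t(w)=-w$. The first provider adds noise $\pm Z$ with equal probabilities, and the others add none. The algorithm of van der Hoeven (2019) plays

$$\mathbb E_{v\sim P}\Big[v\exp\Big(-\sum_{s<t}(v\tilde g_s+v^2\tilde g_s^2)\Big)\Big],$$

where the conjugate prior $P$ is symmetric on $[-\frac15,\frac15]$. Its first prediction is $0$. Since $e^{-x-x^2}\le e^{1/4}$, dominated convergence shows that each later prediction tends to $0$ as $Z\to\infty$. Its regret against $u=1$ therefore tends to $T$. Theorem 1 with $S=\{1\}$ gives $O(\sqrt{T\ln(eT)})$ for every $Z$.

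**A spread of budgets.** Let the budgets be $1/T,2/T,\dots,1$ in any order, and suppose $d+L\le T$. With Laplace or gated Gaussian noise, the most private message has size at least of order $T$, so (1) is at least linear. Deleting the $k\ge1$ smallest budgets leaves $\sum_{i>k}T^2/i^2\le T^2/k$, and this is tight up to a constant for $k\le T/2$. Balancing the two terms of $\Gamma$ shows that the minimax regret is

$$\asymp D\,T^{2/3}(d+L)^{1/3}.$$

**Heavy tails.** Suppose that $\mathbb E_t\|\xi_t\|_2^p\le1$ for some unknown $p\in(0,2]$, and that $L\le T$. Then $\mathbb E\|\tilde g_t\|_2^p\le8$. Using $\min(\eta x^2,1)\le\eta^{p/2}|x|^p$ with $\eta=(L/T)^{2/(2+p)}$, Theorem 2 and Lemma 2 give

$$\mathbb E[\mathcal R_T(u)]=O\big(D\,T^{2/(2+p)}L^{p/(2+p)}\big)\qquad\text{for }\|u\|_2\le D .$$

This is the minimax rate. To see it, apply Theorem 3 with $Z_t$ equal to $z=(T/L)^{1/(2+p)}$ with probability $q=z^{-p}$, and equal to $0$ otherwise. Every environment in that class obeys the moment bound, and

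$$\bar\Phi_L(Y)\ge\min\{2z\sqrt{LTq},\,Tq\}=T^{2/(2+p)}L^{p/(2+p)}.$$

For $p=3/2$ the exponent of $T$ improves from $2/3$ to $4/7$. For $p=1$ it improves from $1$ to $2/3$.

## 6 Conclusions

Clipping at a level tied to the learning rate caps the cost of each provider while keeping the adaptivity of (1). The resulting bound is optimal up to constants for every sequence of noise tails and for every sequence of privacy budgets.

As in van der Hoeven (2019), our guarantees hold in expectation and require $G$. The learner does not need the budgets, but we do not claim that the messages conceal them. The lower bound in Theorem 3 uses the freedom that the model gives a provider to choose her noise distribution after seeing her subgradient. The lower bound in Theorem 4 does not use this freedom.

## A Details from Section 2

*Proof (of Lemma 1).* First let $\epsilon\le1$. On $[-1,1]$ we have $3\varphi(s)\ge e^{-s^2/2}\ge1-|s|$, so $J$ is well defined. Moreover $\mathbb E[J]=\frac13\int b=\frac13$. Since $b$ and $\varphi$ are even, $(J,N)$ and $(J,-N)$ have the same law. Hence $g'=3Jg$ and $\xi=15GN/\epsilon$ have the stated properties.

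For privacy, divide the output by $15G/\epsilon$. This gives $N+J\delta\hat g$ with $\delta=\epsilon\|g\|_2/(5G)\le\epsilon/5$. The component along $\hat g$ has density $\varphi(s)-\frac13b(s)+\frac13b(s-\delta)$. The orthogonal component is an independent standard Gaussian. So the density at $x$, relative to $\mathcal N(0,I_d)$, is

$$1+\frac{b(s-\delta)-b(s)}{3\varphi(s)},\qquad s=\langle\hat g,x\rangle .$$

The numerator is at most $\delta$ in absolute value and vanishes for $|s|>1.2$. Also $3\varphi(1.2)>\frac12$. Thus, for every input, the relative density lies in $[1-2\epsilon/5,\,1+2\epsilon/5]$. By concavity, $\tanh(\epsilon/2)\ge\epsilon\tanh(\frac12)\ge2\epsilon/5$. The ratio of any two output densities is therefore at most

$$\frac{1+\tanh(\epsilon/2)}{1-\tanh(\epsilon/2)}=e^\epsilon .$$

For $1<\epsilon<\infty$, let $n=\lceil\epsilon\rceil\le2\epsilon$. Privacy follows by composition. Take $g'$ and $\xi$ to be the averages over the $n$ runs. Given all $n$ bits, the noise vectors are independent and symmetric, so their average is symmetric. Marginally it is Gaussian with $\sigma^2=225G^2n/\epsilon^2\le450G^2/\epsilon$. The case $\epsilon=\infty$ is trivial. $\square$

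## B Details from Section 3

*Proof (of Lemma 3).* Put $x=g+\xi$ and $x'=g-\xi$. By symmetry, $\mathbb E[h]-g$ is the expectation of

$$\rho=\tfrac12\big(\operatorname{clip}_\tau(x)+\operatorname{clip}_\tau(x')\big)-g .$$

If neither $\|x\|_\star$ nor $\|x'\|_\star$ exceeds $\tau$, then $\rho=0$.

Otherwise, assume without loss of generality that $\|x\|_\star\ge\|x'\|_\star$. Then $\operatorname{clip}_\tau(x)=\alpha x$ with $\alpha=\tau/\|x\|_\star<1$, and $\operatorname{clip}_\tau(x')=\alpha'x'$ with $\alpha\le\alpha'\le1$. Since $x+x'=2g$,

$$\rho=-(1-\alpha)g+\tfrac12(\alpha'-\alpha)x' .$$

From $\alpha'\|x'\|_\star\le\tau=\alpha\|x\|_\star$ we get

$$(\alpha'-\alpha)\|x'\|_\star\le\alpha(\|x\|_\star-\|x'\|_\star)\le2\alpha\|g\|_\star .$$

Hence $\|\rho\|_\star\le\|g\|_\star$. This second case has probability at most $2\Pr(\|x\|_\star>\tau)$, which proves the first inequality. The second holds because $\|h\|_\star=\tau$ whenever $\|x\|_\star>\tau$. $\square$

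*Proof (of Lemma 4).* Write $y=y_t(v)$. Since $|v|\le1/(18G)$, we have $|y|\le\sqrt{2G|v|}\le\frac13$. So $x=y+y^2$ satisfies $x\le\frac12$ and $x^2\le2y^2$. The inequality $e^{-x-x^2}\le1-x$ for $x\le\frac12$ (Cesa-Bianchi and Lugosi, 2006, Lemma 2.4) gives

$$e^{-y-3y^2}\le e^{-x-x^2}\le1-y-y^2 .$$

Lemma 3 with $\tau^2=2G/|v|$ gives $|\mathbb E_t[y]-vg_t|\le\mathbb E_t[y^2]$. Therefore $\mathbb E_t[1-y-y^2]\le1-vg_t$. $\square$

*Proof (of Lemma 5).* For fixed $T$, all variables in this proof are bounded. By Lemma 4, for $t\ge t_v$,

$$\mathbb E_t[W_t(v)]\le W_{t-1}(v)-vg_tW_{t-1}(v).$$

Sum over $t$, and then over $v$ with the weights $\mu(v)$, which add up to one. This gives

$$-\mathbb E\sum_{t=1}^Tw_tg_t\ge Gr\Big(\sum_v\mu(v)\,\mathbb E[W_T(v)]-1\Big).\tag{6}$$

The first claim follows because $W_T(v)\ge0$.

For the second claim, define

$$W'_t(v)=W_t(-v)\exp\Big(-v\sum_{s=t_v}^tg_s\Big).$$

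Lemma 4 applied to $-v$ shows that, for $t\ge t_v$,

$$\mathbb E_t[W'_t(v)]\le W'_{t-1}(v)(1+vg_t)e^{-vg_t}\le W'_{t-1}(v).$$

Hence $\mathbb E[W'_T(v)]\le1$. Since $y_t(-v)=-y_t(v)$, we have $W_T(v)W'_T(v)=e^{2A(v)}$. The AM–GM inequality gives $W_T(v)+W'_T(v)\ge2e^{A(v)}$. So $\mathbb E[W_T(v)]\ge2\,\mathbb E[e^{A(v)}]-1$, and we substitute this in (6). $\square$

### B.1 Regret Analysis of Algorithm 1

*Proof (of Theorem 1).* The case $u=0$ is in Lemma 5, so let $u\ne0$. By the same lemma, $\mathbb E[\bar{\mathcal R}_T(u)]\le2Gr+\mathbb E[K]$, where

$$K=-u\sum_{t=1}^Tg_t-2Gr\sum_v\mu(v)e^{A(v)} .$$

We bound $K$ on each sample path. Take any $v\in\mathcal V$ with the sign of $u$, and put

$$a=\frac{2|u|}{|v|},\qquad c=2Gr\mu(v)=9G^2r|v| .$$

The rounds before $t_v$ contribute at most $|u|Gt_v=|u|/(9|v|)\le a$ to $-u\sum_tg_t$. By the definition of $A(v)$, the remaining rounds contribute exactly $aA(v)+3a\sum_{t=t_v}^Ty_t(v)^2$.

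Drop all terms of the mixture except the one for $v$. Using $ax-ce^x\le a\ln(a/c)-a$ and (4), we obtain

$$K\le|u|\Bigg(\frac2{|v|}\ln\frac{2|u|}{9rG^2v^2}+6\sum_{t=1}^T\min(|v|\tilde g_t^2,2G)\Bigg).\tag{7}$$

Fix $S\subseteq[T]$ and let $\eta=(81G^2+V_S/L_S)^{-1/2}$. Since $\eta\le1/(9G)$, we may choose $v$ with $\eta/2\le|v|\le\eta$. As $L_S\ge1$,

$$\frac{2|u|}{9rG^2v^2}\le\frac{|u|}{rG^2\eta^2}\le\frac{|u|}r\Big(81+\frac{V_S}{G^2}\Big),$$

so the logarithm in (7) is at most $L_S$. The first term in the parentheses of (7) is then at most

$$4L_S/\eta\le36GL_S+4\sqrt{L_SV_S}.$$

The second term is at most $12G|S|+6\eta V_S\le12G|S|+6\sqrt{L_SV_S}$. These bounds hold on every path for every $S$, which proves (5).

Finally, let $S$ attain $\Phi_{\Lambda_u}((\tilde g_t)_t)$. Then $2\sqrt{V_S}\le\Phi_{\Lambda_u}((\tilde g_t)_t)\le GT$, so $L_S\le\Lambda_u$. This gives the last claim. $\square$

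### B.2 Details from Section 3.1

*Proof (of Lemma 6).* We use the standard bound for Follow the Regularised Leader (Orabona, 2019, Chapter 7). For a $1$-strongly convex regulariser with values in $[0,\Omega]$, positive nonincreasing rates $\gamma_t$, and any vectors $h_t$, the iterates in step 1 satisfy

$$\sum_{t=1}^T\langle z_t-z,h_t\rangle\le\frac\Omega{\gamma_T}+\frac12\sum_{t=1}^T\gamma_t\|h_t\|_\star^2 .$$

The right side is at most $\frac32B_T$.

Both $\gamma_t$ and $z_t$ are $\mathcal F_t$-measurable, and $\|z_t-z\|\le2$. Lemma 3 with $\tau^2=G/\gamma_t$ therefore gives

$$\mathbb E_t\langle z_t-z,g_t-h_t\rangle\le4\gamma_t\mathbb E_t\|h_t\|_\star^2=4\,\mathbb E_t[B_t-B_{t-1}].$$

Adding the two bounds yields $\mathbb E\sum_t\langle z_t-z,g_t\rangle\le6\,\mathbb E[B_T]$.

It remains to bound $B_T$. Its increments are $B_t-B_{t-1}=\min(\gamma_t\|\tilde g_t\|_\star^2,G)$. Fix $\eta>0$. The rounds with $\gamma_t>\eta$ form an initial segment $1,\dots,s$. If $s\ge1$, then $B_{s-1}<\Omega/\eta$, and so $B_s\le\Omega/\eta+G$. The last inequality also holds if $s=0$. Each later round adds at most $\min(\eta\|\tilde g_t\|_\star^2,G)$. Taking the infimum over $\eta$ and using Lemma 2(a) gives $B_T\le G+\Phi_\Omega((\|\tilde g_t\|_\star)_t)$. $\square$

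*Proof (of Theorem 2).* The scalars $(\langle z_t,g_t\rangle,\langle z_t,\xi_t\rangle)$ satisfy Assumption 1. Theorem 1 therefore gives $\mathbb E[\bar{\mathcal R}_T(0)]\le Gr$, which implies the first claim. For $u\ne0$,

$$\bar{\mathcal R}_T(u)=\sum_{t=1}^T(\beta_t-\|u\|)\langle z_t,g_t\rangle+\|u\|\sum_{t=1}^T\Big\langle z_t-\frac u{\|u\|},g_t\Big\rangle .$$

Apply Theorem 1 to the first sum and Lemma 6 to the second, and use $\Lambda_u\ge1$. $\square$

## C Details from Section 4

### C.1 Upper Bounds

*Proof (of the upper bound in Theorem 3).* Algorithm 2 is safe by Theorem 2. For $\|u\|_2\le D$ we have $\Omega\le\Lambda_u\le5L$. Both $|\langle z_t,\tilde g_t\rangle|$ and $\|\tilde g_t\|_2$ are stochastically dominated by $2Y_t$. By Lemma 2(a) and (b), each expected trimmed norm in Theorem 2 is at most $10\bar\Phi_L(Y)$.

If $L\le T$, then Lemma 2(c) gives $GL\le\bar\Phi_L(Y)$. Together with $r\le D$, this absorbs the remaining terms. If $L>T$, then $\bar\Phi_L(Y)\ge GT$, and the bound $Gr+GDT$ suffices. $\square$

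*Proof (of the upper bound in Theorem 4).* Write the message as $g'_t+\xi_t$, as in Lemma 1. Given the past and $g_t$, the mean of $g'_t$ is $g_t$. Hence

$$\mathbb E[\bar{\mathcal R}_T(u)]=\mathbb E\sum_{t=1}^T\langle w_t-u,g'_t\rangle .$$

Once $g'_t$ is included in $\mathcal F_t$, the sequence $(g'_t,\xi_t)$ satisfies Assumption 1 with $3G$. So Theorem 2 applies with $(3G,r/3)$, and the protocol is safe. Its logarithmic factor is at most $6L$. By Lemma 1,

$$\mathbb E\langle z_t,\tilde g_t\rangle^2\le18G^2+900G^2/\kappa_t,\qquad\mathbb E\|\tilde g_t\|_2^2\le18G^2+900dG^2/\kappa_t .$$

Apply Lemma 2(a), and in both trimmed norms use the set $S$ that attains $\Gamma$. This bounds the expected regret by $O(GD(\Gamma+L))$.

By concavity, $\Gamma\ge\min_{0\le k\le T}\{k+\sqrt{L(T-k)}\}=\min\{T,\sqrt{LT}\}$. If $L\le T$, then $L\le\Gamma$ and we are done. Otherwise $\Gamma\ge T$, and the bound $Gr+3GDT$ suffices. $\square$

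### C.2 A Two-Point Lower Bound

All our hard instances are built from one random loss on $\mathbb R$. For $\theta\in[0,1]$ and $a\in\mathbb R$, write $f\sim\mathcal L(\theta,a)$ if

$$f(x)=\begin{cases}G|x-a|&\text{with probability }\theta,\\ Gx&\text{with probability }(1-\theta)/2,\\ -Gx&\text{with probability }(1-\theta)/2.\end{cases}$$

At the kink we use the subgradient $G$. The subgradient at $x$ is then $GX$ for a random sign $X$, and

$$\mathbb E[X]=\theta\operatorname{sgn}(x-a),\qquad\mathbb E[f(x)-f(a)]=G\theta|x-a| .\tag{8}$$

Given nonnegative random variables $Y_t$ and $\eta>0$, we set

$$\theta_t=\frac{\mathbb E\min(\eta Y_t^2,G)}{4G}\le\frac14,\qquad m(\eta)=\sum_{t=1}^T\mathbb E\min(\eta Y_t^2,G),\qquad\bar w=\frac{\sum_t\theta_tw_t}{\sum_t\theta_t}.\tag{9}$$

Unless all $Y_t$ vanish, $\eta\mapsto\eta\,m(\eta)$ increases continuously from $0$ to $\infty$. The *transcript* consists of the learner's random seed and all messages.

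**Lemma 7.** *Let $Y_t\ge G$ for all $t$. Suppose that for every $\eta>0$ the class contains two environments, indexed by $a\in\{0,D\}$, such that:*

1. *the loss $\ell_t$ applies $f_t$ to the first coordinate, where $f_t\sim\mathcal L(\theta_t,a)$ is independent of the past;*
2. *the laws $P_a$ of the transcript satisfy $\mathrm{KL}(P_D\|P_0)\le10\,\eta\,m(\eta)$.*

*Then, in one of these environments, a safe learner has expected regret at least $cD\bar\Phi_L(Y)$ against $ae_1$, where $c>0$ is universal.*

*Proof.* Let $M=G\sum_t\theta_t=m(\eta)/4$. By (8) and convexity,

$$\mathbb E_a[\mathcal R_T(ae_1)]\ge M\,\mathbb E_a|\bar w_1-a| .\tag{10}$$

Let $\mathcal E=\{\bar w_1\ge D/2\}$.

Suppose first that $L<40$. Choose $\eta$ with $\eta\,m(\eta)=1/20$. Then $\bar\Phi_L(Y)\le L/\eta+m(\eta)\le3204M$. Pinsker's inequality gives $P_0(\mathcal E)+P_D(\mathcal E^c)\ge\frac12$. By (10), one of the two regrets is at least $MD/8$.

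Now suppose that $L\ge40$. Choose $\eta$ with $\eta\,m(\eta)=L/100$. Then $\bar\Phi_L(Y)\le404M$, and Lemma 2(c) gives $M\ge G\sqrt T/404$. Safety, (10), Markov's inequality and $D\ge r$ yield

$$P_0(\mathcal E)\le\frac{2Gr}{MD}\le\frac{808\,r}{D\sqrt T}\le808\,e^{(1-L)/2}\le e^{-L/4}.$$

If $P_D(\mathcal E)\ge\frac12$, data processing gives $\mathrm{KL}(P_D\|P_0)\ge L/8-\ln2>L/10$. This contradicts the second hypothesis. So $P_D(\mathcal E^c)>\frac12$, and by (10) the regret against $De_1$ is at least $MD/4$. $\square$

To verify the second hypothesis we use one elementary inequality. For densities $q_+$ and $q_-$, let

$$H(q_+,q_-)=\int\frac{(q_+-q_-)^2}{q_++q_-}\le2 .$$

For $0\le\theta\le\frac12$, let $p_\pm=\frac{1\pm\theta}2q_++\frac{1\mp\theta}2q_-$. Then $p_+-p_-=\theta(q_+-q_-)$ and $p_\pm\ge(q_++q_-)/4$. Bounding KL by the $\chi^2$-divergence gives

$$\mathrm{KL}(p_\pm\|p_\mp)\le4\theta^2H(q_+,q_-).\tag{11}$$

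### C.3 The Lower Bound for Arbitrary Tails

*Proof (of the lower bound in Theorem 3).* Fix $\eta$ and $a\in\{0,D\}$, and take the losses of Lemma 7 with $Y_t=\max(G,Z_t)$. We construct the noise for round $t$.

Let $Q$ be the law of a pair $(J,Z)$, where $J$ is a fair bit and $Z$ is an independent copy of $Z_t$. Put

$$Y=\max(G,Z),\qquad\vartheta=\frac J{2G}\min(\eta Y^2,G)\in[0,\tfrac12],$$

so that $\mathbb E_Q[\vartheta]=\theta_t$. Write $g_t=GXe_1$ and $s=\operatorname{sgn}(w_{t,1}-a)$. To generate the noise, the provider draws $(J,Z)$ from the law whose density with respect to $Q$ is

$$\frac{1+sX\vartheta}{1+sX\theta_t}\le2 .$$

She then sets $\xi_t=JZUe_1$, where $U$ is independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This noise is symmetric given $\mathcal F_t$, and

$$\Pr(\|\xi_t\|_2>x\mid\mathcal F_t)\le2Q(JZ>x)=\Pr(Z_t>x).$$

So the environment belongs to the class.

Now condition on the transcript before round $t$. By (8), $\Pr(X=\pm1)=(1\pm s\theta_t)/2$. Multiplying by the density above shows that $(J,Z)\sim Q$, and that $X$ has mean $s\vartheta$ given $(J,Z)$. The two environments differ only through $s$. By joint convexity, the divergence between their message laws is at most the $Q$-average of the divergence given $(J,Z)$.

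That conditional divergence is zero if $J=0$ or if the two values of $s$ agree. Otherwise (11) applies with $\theta=\vartheta$, where $q_\pm$ is the law of $\pm G+ZU$.

For $Z>0$, let $q$ be the density of $ZU$. The function $\sqrt q$ is absolutely continuous, with $\int((\sqrt q)')^2=\pi^2/(4Z^2)$. Hence

$$H(q_+,q_-)\le2\int(\sqrt{q_+}-\sqrt{q_-})^2\le2(2G)^2\frac{\pi^2}{4Z^2}\le\frac{20G^2}{Z^2}.$$

Together with $H\le2$, this gives $H\le20G^2/Y^2$ for every $Z\ge0$. The divergence in round $t$ is therefore at most

$$\mathbb E_Q\Big[\frac{80\,\vartheta^2G^2}{Y^2}\Big]\le\mathbb E_Q\big[20J\eta\min(\eta Y^2,G)\big]=10\,\eta\,\mathbb E\min(\eta Y_t^2,G).$$

The chain rule gives $\mathrm{KL}(P_D\|P_0)\le10\,\eta\,m(\eta)$, and Lemma 7 completes the proof. $\square$

### C.4 The Lower Bound for Arbitrary Protocols

The dependence on $d$ comes from Assouad's method. The information bound for a single message follows the approach of Duchi and Rogers (2019), Barnes et al. (2020) and Acharya et al. (2023). We combine it with a signal strength $\theta_t$ matched to each budget.

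**Lemma 8.** *Every protocol has expected regret at least $\frac D{112}\Phi_d\big((G/\sqrt{\kappa_t})_t\big)$ for some independent losses and some $u$ with $\|u\|_2=D$.*

*Proof.* We may assume that some $\kappa_t$ is finite. Use (9) with $Y_t=G/\sqrt{\kappa_t}$, and choose $\eta$ with $\eta\,m(\eta)=d/6$. Then $\Phi_d(Y)\le7m(\eta)$.

For $\nu\in\{\pm1\}^d$ let $u=D\nu/\sqrt d$ and

$$\ell_t(w)=\frac1{\sqrt d}\sum_{j=1}^df_{t,j}(w_j),\qquad f_{t,j}\sim\mathcal L(\theta_t,u_j)\text{ independently}.$$

These losses are convex and $G$-Lipschitz. Let $P_\nu$ be the law of the transcript, and let $\nu^j$ be $\nu$ with coordinate $j$ flipped. By (8) and convexity,

$$\mathbb E_\nu[\mathcal R_T(u)]\ge\frac{m(\eta)}{4\sqrt d}\,\mathbb E_\nu\|\bar w-u\|_1\ge\frac{m(\eta)D}{4d}\sum_{j=1}^dP_\nu(\operatorname{sgn}\bar w_j\ne\nu_j).\tag{12}$$

We next bound $\sum_j\mathrm{KL}(P_\nu\|P_{\nu^j})$. Rounds with $\kappa_t=\infty$ have $\theta_t=0$ and contribute nothing. Fix another round and the transcript before it, and drop the index $t$ from $\theta_t$, $\epsilon_t$ and $\kappa_t$.

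Under $\nu$ the subgradient is $GX/\sqrt d$, where the $X_j$ are independent signs with means $\theta s_j$ and $s_j=\operatorname{sgn}(w_{t,j}-u_j)$. Under $\nu^j$, either this law is unchanged or $s_j$ is flipped. In the second case the likelihood ratio of $X$ is

$$\frac{1-\theta s_jX_j}{1+\theta s_jX_j}=1-\frac{2\theta s_j}{1-\theta^2}(X_j-\mathbb EX_j)\ \ge\ \frac35 .$$

Let $p$ and $p^j$ be the densities of the message $o$ under $\nu$ and $\nu^j$. Let $\delta(o)=\mathbb E[X\mid o]-\mathbb E[X]$, computed under $\nu$. Taking the conditional expectation of the last display given $o$ shows that, in both cases,

$$\frac{p^j(o)}{p(o)}\ge\frac35,\qquad\Big|\frac{p^j(o)}{p(o)}-1\Big|\le\frac{2\theta}{1-\theta^2}|\delta_j(o)| .$$

Since $\theta\le\frac14$, it follows that

$$\sum_{j=1}^d\mathrm{KL}(p\|p^j)\le\sum_{j=1}^d\int\frac{(p-p^j)^2}{p^j}\le8\theta^2\,\mathbb E_p\|\delta(o)\|_2^2 .\tag{13}$$

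By privacy, the ratio of the posterior of $X$ given $o$ to its prior lies in $[e^{-\epsilon},e^\epsilon]$ for almost every $o$. So the KL divergence of the posterior from the prior is at most $\min\{\epsilon,(e^\epsilon-1)^2\}\le3\kappa$.

Hoeffding's lemma gives $\mathbb E\,e^{\langle\lambda,X-\mathbb EX\rangle}\le e^{\|\lambda\|_2^2/2}$ for all $\lambda\in\mathbb R^d$. The Donsker–Varadhan inequality then yields $\langle\lambda,\delta(o)\rangle\le3\kappa+\|\lambda\|_2^2/2$. Taking $\lambda=\delta(o)$ gives $\|\delta(o)\|_2^2\le6\kappa$.

Thus (13) is at most $48\theta^2\kappa\le3\eta\min(\eta G^2/\kappa,G)$. In the chain rule for $\mathrm{KL}(P_\nu\|P_{\nu^j})$, the earlier transcript has law $P_\nu$ for every $j$. We may therefore sum over $j$ inside the expectation, and obtain

$$\sum_{j=1}^d\mathrm{KL}(P_\nu\|P_{\nu^j})\le3\eta\,m(\eta)=\frac d2 .$$

By the inequalities of Pinsker and Jensen, the total variation distance between $P_\nu$ and $P_{\nu^j}$ is at most $\frac12$ on average over $j$. Pairing $\nu$ with $\nu^j$ shows that the error probability in (12), averaged over $\nu$ and $j$, is at least $\frac14$. Hence some $\nu$ has expected regret at least $m(\eta)D/16\ge D\,\Phi_d(Y)/112$. $\square$

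*Proof (of the lower bound in Theorem 4).* Fix a safe protocol, and put $x_t=G/\min(1,\epsilon_t)$ and $x'_t=G/\sqrt{\kappa_t}$.

Take the losses of Lemma 7 with $Y_t=x_t$. Given the earlier transcript, let $q_\pm$ be the output densities of the randomiser of round $t$ on the inputs $\pm Ge_1$. Privacy gives $|q_+-q_-|\le\tanh(\epsilon_t/2)(q_++q_-)$, so

$$H(q_+,q_-)\le2\min(1,\epsilon_t^2)=2G^2/x_t^2 .$$

By (11), round $t$ contributes at most $8\theta_t^2G^2/x_t^2\le\frac\eta2\min(\eta x_t^2,G)$ to $\mathrm{KL}(P_D\|P_0)$. So Lemma 7 applies, and the worst-case expected regret is at least $cD\,\Phi_L(x)$. By Lemma 8, it is also at least $D\,\Phi_d(x')/112$.

Finally, $x_t^2=G^2\max(1,1/\kappa_t)$, and hence

$$G^2\Big(L+\frac{d+L}{\kappa_t}\Big)\le2Lx_t^2+d\,(x'_t)^2 .$$

In the definition of $\Gamma$, take the union of the sets that attain $\Phi_L(x)$ and $\Phi_d(x')$. This gives $G\Gamma\le\Phi_L(x)+\Phi_d(x')$. One of the two lower bounds is therefore at least a universal constant times $GD\,\Gamma$. $\square$
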